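# From Graph Random Features to Predictions: Nearly Tight Bounds for Regression with Non-Negative Walk Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features estimate the entries of a kernel $\mathbf K=\sum_k\alpha_k\mathbf W^k$ from a few random walks. We ask when Gaussian process predictions with $\mathbf K$ can be equally cheap. For every kernel with non-negative coefficients in a lazy walk on an undirected graph, the worst-case answer is governed by one number, the *rise* $\Gamma$ of the sequence $(\alpha_k)$. Let $T$ bound the mean walk length and $1/\alpha_0$. A random walk algorithm that reads $Q$ labels comes within a factor $1+O(\Gamma\log^3T/\log^2Q)$ of the Bayes risk, once $Q$ exceeds a polynomial in $T$ and the ratio of node degrees. For the same kernel, there are weighted graphs on which every method that reads $Q$ labels loses a factor $\Omega(\Gamma/(\log^3T\log^2Q))$. We also compute all posterior means in time $\widetilde O(|\mathcal E|\sqrt\Gamma)$. Conversely, we reduce every sparse linear system with condition number up to $\sqrt\Gamma/\mathrm{polylog}\,T$ to regression on weighted graphs. The $d$-regularised Laplacian kernels have a sharp threshold. For $d\le1$, regression takes nearly linear time. For $d>1$ and small noise, a single prediction can require exponentially many labels in a power of the lengthscale, even on unweighted graphs.

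## 1 Introduction and related work

Kernels on the nodes of a graph (Smola and Kondor, 2003; Borovitskiy et al., 2021) are mostly used for prediction. We observe labels on a set $S$ and estimate the label of another node $v$ by the posterior mean $\mathbf K_{vS}\mathbf K_{SS}^{-1}\boldsymbol y_S$. This has two costs: evaluating the kernel, and inverting it on the training set.

*Graph random features* (GRFs) address the first cost. Choromanski (2023) introduced them for regularised Laplacian kernels. Reid et al. (2024) extended them to general power series with a *modulation function* that reweights walks by length. Under a boundedness condition, the number of walkers needed per node does not grow with the number of nodes $N$ (Reid et al., 2025). Long walks can also be assembled from short ones (Choromanski et al., 2026).

The second cost is less well understood. Zhang et al. (2025) invert the estimated kernel by conjugate gradients in $O(N^{3/2})$ time. This leaves two questions. Can one prediction be made from a small part of the data, as one kernel entry can? Can all predictions be made in nearly linear time?

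In Euclidean space, the first question concerns the *screening effect* (Stein, 2002), which underlies the approximation of Vecchia (1988). For Green's functions of elliptic operators and suitably ordered points, polylogarithmically many neighbours suffice (Schäfer et al., 2021). On general graphs, both questions have classical answers when $\mathbf K^{-1}$ is a regularised Laplacian. A prediction is then an average over the points where a walk hits $S$ (Zhu et al., 2003), and fast Laplacian solvers apply (Spielman and Teng, 2014).

Negative results are known for other classes of matrices. Andoni et al. (2019) show that local solvers for diagonally dominant systems cannot extend to all positive definite systems. Montanaro and Shao (2024) prove query lower bounds for functions of sparse Hermitian matrices. Kyng and Zhang (2017) show that several generalisations of Laplacian systems are as hard as arbitrary linear systems. The local evaluation of random walk mixtures is studied in arXiv:2612.08543. To our knowledge, none of this work determines the cost of conditioning a given graph kernel.

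Our main contribution is to determine that cost *kernel by kernel*, up to logarithmic factors, for all non-negative power series in a lazy walk. The deciding quantity is how far the coefficients rise with walk length. If they do not rise, regression is nearly as easy as for a Laplacian. If they rise by a large factor $\Gamma$, the kernel can encode general sparse linear equations. The lower bound on labels is unconditional and holds when the labels are drawn from the model itself.

The paper is organised as follows. In **Sec. 2** we define the rise, give the algorithm and state the bounds on the number of labels. **Sec. 2.1** treats running time. In **Sec. 3** we apply the results to standard and learned kernels. All proofs are in **App. A**.

## 2 Predicting with random walks

Let $\mathcal G$ be an undirected graph with non-negative weights $\mathbf A$, possibly with self-loops. Its weighted degrees $d_i>0$ form the diagonal matrix $\mathbf D$, and its *degree ratio* is $\Delta=\max_{i,j}d_i/d_j$. The edge count $|\mathcal E|$ includes self-loops. Put
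$$\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf\Lambda=\mathbf L/4,\qquad \mathbf W=\mathbf I-\mathbf\Lambda .$$
Thus $\mathbf W$ describes a walk that stays put with probability at least $3/4$, and $\mathbf\Lambda$ has spectrum in $[0,1/2]$. We study the kernels
$$\mathbf K=\sum_{k\ge0}\alpha_k\mathbf W^k=h(\mathbf\Lambda),\qquad h(p)=\sum_{k\ge0}\alpha_k(1-p)^k .$$
Throughout, we assume that for some $T\ge2$,
$$\alpha_k\ge0,\qquad\sum_k\alpha_k=1,\qquad\alpha_0\ge1/T,\qquad\sum_kk\alpha_k\le T.\tag{1}$$
Up to scaling, this covers the diffusion kernel, all regularised Laplacian (Matérn) kernels, and the random walk kernels $(a\mathbf I-\mathbf L)^r$ with $a>4$. It also covers their sums and products. Observation noise is included in $\alpha_0$. Logarithms are to base 2, and $c,C$ denote positive absolute constants that may change from line to line.

Suppose a walker halts with probability $p$ before each step. The expected coefficient at its final length is $\bar\alpha(p)=p\,h(p)$. We define the *rise* of the kernel as
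$$\Gamma=\sup_{0<p\le q\le1/2}\frac{\bar\alpha(p)}{\bar\alpha(q)}.\tag{2}$$
It measures how much more weight long walks receive than short ones. We always have $1\le\Gamma\le T$, and $\Gamma=1$ if $(\alpha_k)$ is non-increasing.

Let the labels be $\boldsymbol y\sim\mathcal N(\boldsymbol 0,\mathbf K)$. Given a training set $S$ and a node $v\notin S$, the Bayes risk is $R^*=\mathrm{Var}(y_v\mid\boldsymbol y_S)$. The *inefficiency* of a predictor $\hat y$ is $\mathbb E(\hat y-y_v)^2/R^*$. The expectation is over the labels and the predictor's own randomness.

**The algorithm.** We first replace $\mathbf K$ by a kernel that random walks can condition exactly. Let $J=\lceil\log T\rceil+1$ and $\mathcal S=\{2^{-1},\dots,2^{-J}\}$. Define
$$\varphi(\lambda)=1+\sum_{s\in\mathcal S}\frac1{h(s)}\,\frac{\lambda}{\lambda+s},\qquad\widetilde{\mathbf K}=\tfrac13\varphi(\mathbf\Lambda)^{-1},\qquad\mathbf Z=(\widetilde{\mathbf K}_{SS})^{-1}.\tag{3}$$
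Lemma A.1 shows that $\widetilde{\mathbf K}\preceq\mathbf K\preceq\kappa\widetilde{\mathbf K}$, where $\kappa=3(J+1)\Gamma$.

We then correct the predictor of $\widetilde{\mathbf K}$ with a polynomial of degree $j$. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and set
$$r(x)=\frac{(-1)^j\,\mathcal T_{2j+1}(\sqrt{x/\kappa})}{(2j+1)\sqrt{x/\kappa}},\qquad \tilde r(x)=\frac{1-r(x)}{x}.$$
The corrected weights are
$$\boldsymbol w_j^\top=\widetilde{\mathbf K}_{vS}\mathbf Z\,r(\mathbf K_{SS}\mathbf Z)+\mathbf K_{vS}\mathbf Z\,\tilde r(\mathbf K_{SS}\mathbf Z).\tag{4}$$
Each matrix in Eq. 4 is a signed combination of transition matrices of walks, up to conjugation by $\mathbf D^{1/2}$. We can therefore estimate $\boldsymbol w_j$ in the same way as a GRF.

---
**Algorithm 1.** Constructing a sparse predictor for node $v$

**Input:** node $v$, training set $S$, number of walkers $Q$.

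1. Set $j=\lfloor c\log Q/\log T\rfloor$ and $\widehat{\boldsymbol w}=\boldsymbol 0$.
2. Expand Eq. 4 into products $\tau$ of walks with signed weights $\omega_\tau$, as in App. A.2. Set $\Omega=\sum_\tau|\omega_\tau|$.
3. Repeat $Q$ times:
   - Draw $\tau$ with probability $|\omega_\tau|/\Omega$ and run its walks in sequence, starting from $v$.
   - If the walker survives and ends at $u$, add $\mathrm{sign}(\omega_\tau)\,\Omega\sqrt{d_v/d_u}\,/Q$ to $\widehat w_u$.

**Output:** $\hat y=\widehat{\boldsymbol w}^\top\boldsymbol y_S$.

---

The algorithm accesses the graph only by sampling neighbours, reading degrees and testing membership of $S$.

**Theorem 2.1 (Prediction from $Q$ labels).** *Assume Eq. 1. For every graph, every $S$, every $v\notin S$ and every $Q\ge(T\Delta)^C$, Alg. 1 reads at most $Q$ labels and takes $O(QT^2\log Q)$ walk steps in expectation. Its inefficiency is at most*
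$$1+C\,\frac{\Gamma\log^3T}{\log^2Q}.$$

The bound does not depend on $N$. The slow decay in $Q$ may look like a weakness of the algorithm, but it is unavoidable.

**Theorem 2.2 (Lower bound for every kernel).** *Assume Eq. 1 and let $Q\ge2$. There are a weighted graph, a set $S$ and a node $v\notin S$ for which every predictor that reads at most $Q$ labels has inefficiency at least*
$$c\,\frac{\Gamma}{\log^3T\,\log^2Q}.$$
*The predictor may know the whole graph and choose its labels adaptively. The graph has at most $44Q$ nodes, a bounded number of neighbours per node, and $\Delta\le24T\log T$.*

Together, the theorems show that the worst-case inefficiency is $\max\{1,\Gamma/\log^2Q\}$ up to factors of $\log^3T$. This holds for $Q\ge T^C$, over graphs with $\Delta\le24T\log T$. In particular, constant inefficiency costs $\exp(\sqrt\Gamma\,(\log T)^{\pm O(1)})$ labels. Since the hard graph has $O(Q)$ nodes, reading a small constant fraction of all the labels can still be insufficient.

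The mechanism is easiest to see in a graph of cliques joined by single connector nodes. A smooth kernel forces the label of a connector to be very close to a weighted average of the adjacent cliques. Observed connectors therefore act as accurate linear equations in the clique values. Arranged along a tree, these equations determine the root well only when a large share of them are used together. This picture gives a second lower bound that needs no weights.

**Proposition 2.3 (Unweighted graphs).** *Assume Eq. 1. There is an absolute constant $C_0$ such that the following holds for all sufficiently large even $n$ and all $2\le Q\le2^{c\sqrt n}$. There is a simple unweighted graph with $O(nQ)$ nodes and all degrees in $[n,3n]$, together with $S$ and $v\notin S$, on which every predictor that reads at most $Q$ labels has inefficiency at least*
$$c\,\frac{\bar\alpha(C_0/n)}{\bar\alpha(1/5)\,\log^2Q}.$$

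### 2.1 Predicting at every node

Now let $\boldsymbol y_S$ be an arbitrary vector. *Regression to accuracy $\varepsilon$* means computing $\widehat{\boldsymbol\mu}$ with
$$\|\widehat{\boldsymbol\mu}-\mathbf K_{\cdot S}\mathbf K_{SS}^{-1}\boldsymbol y_S\|_2\le\varepsilon\|\boldsymbol y_S\|_2 .$$
We count arithmetic operations and exclude precomputation that depends only on $(\alpha_k)$ and $\varepsilon$. The notation $\widetilde O$ hides polylogarithmic factors in $N$, $T$ and $1/\varepsilon$.

**Theorem 2.4 (Fast regression).** *Assume Eq. 1. On every graph and for every $S$, regression to accuracy $\varepsilon$ can be carried out with high probability in time $\widetilde O(|\mathcal E|\sqrt\Gamma)$.*

Unpreconditioned conjugate gradients depend on the condition number of $\mathbf K_{SS}$. That number can be of order $T$ even when $\Gamma=1$. The next result shows that the remaining factor $\sqrt\Gamma$ is the cost of general sparse linear algebra.

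**Theorem 2.5 (Regression solves general linear systems).** *Assume Eq. 1. Let $\mathbf B\in\mathbb R^{n\times n}$ be invertible, with at most $s$ non-zeros and absolute sum at most $1$ in each row and column. Suppose that $\|\mathbf B^{-1}\|^2\le c\,\Gamma/\log^3T$. One can build, in $O(s^2n)$ time, a weighted graph with $4n+1$ nodes and a set $S$ with the following property. For every $\boldsymbol b$, $O(\log(1/\varepsilon))$ regressions to accuracy $1/4$, each with $O(sn)$ extra work, yield $\boldsymbol x$ with $\|\mathbf B\boldsymbol x-\boldsymbol b\|_2\le\varepsilon\|\boldsymbol b\|_2$.*

No symmetry or sign pattern is required of $\mathbf B$.

## 3 Consequences for fixed and learned kernels

### 3.1 Fixed kernels

Table 1 lists the rise after adding noise $\eta\mathbf I$. The entries are derived in App. A.8.

| Kernel | Range | Rise $\Gamma$ |
|---|---|---|
| Non-increasing $(\alpha_k)$ | $\eta\ge0$ | $1$ |
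| $(\mathbf I+\sigma^2\mathbf L)^{-d}$, $0<d\le1$ | $\eta\ge0$ | $1$ |
| $(\mathbf I+\sigma^2\mathbf L)^{-d}$, $d>1$ | $\sigma\ge1$, $0\le\eta\le1$ | $\Theta_d\big(\min\{\sigma^2,\eta^{-1/d}\}^{d-1}\big)$ |
| $\exp(-\sigma^2\mathbf L/2)$ | $0<\eta\le1/3$, $\sigma^2\ge\ln(1/\eta)$ | $\Theta\big(1/(\eta\log(1/\eta))\big)$ |

*Table 1: The rise of standard graph kernels.*

For $d\le1$, regression takes nearly linear time, with only polylogarithmic dependence on the lengthscale. Now fix $d>1$ and take $\eta\le\sigma^{-2d}$, so that $\Gamma=\Theta(\sigma^{2(d-1)})$ and we may take $T=O(\sigma^{2d})$. Three conclusions follow.

1. On graphs with degree ratio polynomial in $\sigma$, constant inefficiency requires $\exp(\sigma^{d-1}(\log\sigma)^{\pm O(1)})$ labels in the worst case, and this many suffice.
2. On unweighted graphs, Proposition 2.3 with $n=\Theta(\sigma^2)$ shows that $\exp(\Omega(\sigma^{\min\{d-1,1\}}))$ labels can be necessary. For $d=2$, the kernel for which GRFs were first built, this is $\exp(\Omega(\sigma))$.
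3. Suppose regression on weighted graphs took time $\widetilde O(|\mathcal E|\Gamma^{1/2-\xi})$ for some $0<\xi\le1/2$. Then every system $\mathbf B$ as in Theorem 2.5, with $s=O(1)$ and any value of $\|\mathbf B^{-1}\|$, could be solved in time $n\|\mathbf B^{-1}\|^{1-2\xi}$ up to logarithmic factors. Conjugate gradients give the exponent $1$.

### 3.2 Learned kernels and sparse likelihoods

The condition $\Gamma\le\gamma$ is a family of linear inequalities in $(\alpha_k)$. The kernels for which Theorems 2.1 and 2.4 give a prescribed guarantee therefore form a convex set, for fixed $T$, and kernel learning can be restricted to it. For a non-negative symmetric modulation function $f$, so that $\alpha=f*f$, we have $\Gamma=1$ exactly when $\sqrt p\sum_kf(k)(1-p)^k$ is non-decreasing on $(0,1/2]$.

Theorem 2.1 also gives Vecchia approximations in every node ordering. Their Kullback–Leibler divergence is half the sum of the logarithms of the nodewise inefficiencies. For $Q\ge(T\Delta)^C$, there are thus conditioning sets of size $Q$ with divergence $O(N\Gamma\log^3T/\log^2Q)$.

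## 4 Conclusion

For non-negative power series in a lazy walk, the rise of the coefficients determines the worst-case number of labels that a prediction needs, up to logarithmic factors in the exponent. It also ties the time for full regression to that of general sparse linear systems. A kernel whose entries are cheap to estimate can therefore be expensive to condition.

The lower bounds are worst-case over graphs and say nothing about a particular dataset. Theorems 2.2 and 2.5 use weights and self-loops, and Proposition 2.3 covers a narrower range of parameters. We do not treat coefficients of mixed sign or directed graphs.

## 5 Ethics and reproducibility

This work is theoretical and uses no data or experiments. The proofs are self-contained apart from the Laplacian solver stated in App. A.6 and textbook facts.

## References

- A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. ITCS, 2019.
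- V. Borovitskiy et al. Matérn Gaussian processes on graphs. AISTATS, 2021.
- K. Choromanski. Taming graph kernels with random features. ICML, 2023.
- K. Choromanski, A. Dubey, A. Sehanobish and I. Reid. Computationally-efficient graph modeling with refined graph random features. ICML, 2026.
- K. Gremban. *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems.* PhD thesis, Carnegie Mellon University, 1996.
- R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016.
- R. Kyng and P. Zhang. Hardness results for structured linear systems. FOCS, 2017.
- A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. STOC, 2024.
- A. Nemirovsky. On optimality of Krylov's information when solving linear operator equations. *J. Complexity*, 1991.
- L. Orecchia, S. Sachdeva and N. Vishnoi. Approximating the exponential, the Lanczos method and an $\widetilde O(m)$-time spectral algorithm for balanced separator. STOC, 2012.
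- I. Reid, K. Choromanski, E. Berger and A. Weller. General graph random features. ICLR, 2024.
- I. Reid et al. Linear transformer topological masking with graph random features. ICLR, 2025.
- F. Schäfer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 2021.
- R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions.* De Gruyter, 2012.
- A. Smola and R. Kondor. Kernels and regularization on graphs. COLT, 2003.
- D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- M. Stein. The screening effect in kriging. *Ann. Statist.*, 2002.
- A. Vecchia. Estimation and model identification for continuous spatial processes. *J. R. Stat. Soc. B*, 1988.
- M. Zhang, J. A. Lin, K. Choromanski, A. Weller, R. Turner and I. Reid. Graph random features for scalable Gaussian processes. arXiv:2509.03691, 2025.
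- X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.
- *Observation norms govern the local computability of graph diffusion.* arXiv:2612.08543, 2026.

## A Appendices

By Eq. 1, $h$ is non-increasing on $[0,1/2]$, with $1/T\le h\le1$ and $h(p)\ge1-pT$. Hence $\mathbf I/T\preceq\mathbf K\preceq\mathbf I$ and $R^*\ge1/T$. We write $\|\boldsymbol x\|_{\mathbf K}^2=\boldsymbol x^\top\mathbf K\boldsymbol x$ and extend vectors on $S$ by zero.

### A.1 The comparison kernel

The function $\varphi$ is a complete Bernstein function. Applying such a function to a Laplacian gives the generator of another walk, a classical construction called subordination (Schilling et al., 2012).

**Lemma A.1.** $\widetilde{\mathbf K}\preceq\mathbf K\preceq\kappa\widetilde{\mathbf K}$, where $\kappa=3(J+1)\Gamma$.

*Proof.* Put $\psi=1/h$. It suffices to show that $\psi/3\le\varphi\le(J+1)\Gamma\psi$ on $[0,1/2]$.

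If $\lambda<2^{-J}$, then $\psi(\lambda)\le2\le3\varphi(\lambda)$. Otherwise choose $s\in\mathcal S$ with $\lambda\le s<2\lambda$. Its term in Eq. 3 is at least $\psi(\lambda)/3$.

For the upper bound, the constant term and each term with $s\le\lambda$ are at most $\psi(\lambda)$. A term with $s>\lambda>0$ is at most $\lambda/\bar\alpha(s)\le\Gamma\lambda/\bar\alpha(\lambda)=\Gamma\psi(\lambda)$. The case $\lambda=0$ is immediate. ∎

### A.2 Proof of Theorem 2.1 (Prediction from $Q$ labels)

**Risk of the corrected weights.** The risk of a weight vector $\boldsymbol w$ on $S$ is
$$\|\boldsymbol e_v-\boldsymbol w\|_{\mathbf K}^2=R^*+\|\boldsymbol w-\boldsymbol w^*\|_{\mathbf K}^2,\qquad\boldsymbol w^*=\mathbf K_{SS}^{-1}\mathbf K_{Sv}.$$
The vector $\widetilde{\boldsymbol w}=\mathbf Z\widetilde{\mathbf K}_{Sv}$ is the $\widetilde{\mathbf K}$-orthogonal projection of $\boldsymbol e_v$ onto the vectors supported on $S$. Therefore
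$$\|\boldsymbol w^*-\widetilde{\boldsymbol w}\|^2_{\widetilde{\mathbf K}}\le\|\boldsymbol e_v-\boldsymbol w^*\|^2_{\widetilde{\mathbf K}}\le R^*.$$

The operator $\mathbf G=\mathbf Z\mathbf K_{SS}$ is self-adjoint for the $\widetilde{\mathbf K}_{SS}$ inner product, with spectrum in $[1,\kappa]$. Since $\mathbf G\boldsymbol w^*=\mathbf Z\mathbf K_{Sv}$, Eq. 4 says that $\boldsymbol w_j=\boldsymbol w^*-r(\mathbf G)(\boldsymbol w^*-\widetilde{\boldsymbol w})$.

The polynomial $r$ is the standard one for semidefinite systems (see Nemirovsky, 1991). It satisfies $r(0)=1$ and $x\,r(x)^2\le\kappa/(2j+1)^2$ on $[0,\kappa]$. It follows that
$$\|\boldsymbol w_j-\boldsymbol w^*\|_{\mathbf K}^2\le\frac{\kappa}{(2j+1)^2}R^*.\tag{5}$$

**Expansion into walks.** Call $\mathbf X$ a *walk matrix* if $\mathbf D^{-1/2}\mathbf X\mathbf D^{1/2}$ is non-negative with row sums at most $1$. Products and submatrices of walk matrices are walk matrices. To estimate row $v$, run the corresponding walk from $v$. Return $\sqrt{d_v/d_u}\,\boldsymbol e_u$ if it ends at $u$, and $\boldsymbol 0$ if it is killed. This estimate is unbiased.

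The kernel $\mathbf K$ is a walk matrix of mean length at most $T$. The resolvent
$$\mathbf R_s=s(s\mathbf I+\mathbf\Lambda)^{-1}=\frac{s}{1+s}\sum_k(1+s)^{-k}\mathbf W^k$$
is a walk matrix of mean length $1/s\le4T$ for $s\in\mathcal S$. Put $\beta=1+\sum_s\psi(s)\le1+JT$. Then
$$\varphi(\mathbf\Lambda)=\beta(\mathbf I-\mathbf X),\qquad\mathbf X=\beta^{-1}\sum_{s\in\mathcal S}\psi(s)\mathbf R_s .$$
Each step of $\mathbf X$ kills the walker with probability $1/\beta$. Hence $3\widetilde{\mathbf K}=\beta^{-1}\sum_k\mathbf X^k$ is a walk matrix. Taking a Schur complement gives
$$\mathbf Z=3\beta(\mathbf I-\mathbf X_S),\qquad\mathbf X_S=\mathbf X_{SS}+\mathbf X_{S\bar S}(\mathbf I-\mathbf X_{\bar S\bar S})^{-1}\mathbf X_{\bar SS}.$$
Here $\mathbf X_S$ runs $\mathbf X$ until its first return to $S$. Both $3\widetilde{\mathbf K}$ and $\mathbf X_S$ take $O(\beta T)$ graph steps in expectation.

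The absolute values of the coefficients of $r$ sum to at most $(1+\sqrt2)^{2j+1}\le6^{j+1}$, and the same holds for $\tilde r$. So Eq. 4 is a signed combination of products of at most $2j+2$ walk matrices, with total weight $\Omega\le2(36\beta)^{j+1}$.

**Sampling error.** The vector $\widehat{\boldsymbol w}$ is an unbiased estimate of $\boldsymbol w_j$, and $\mathbb E\|\widehat{\boldsymbol w}-\boldsymbol w_j\|_{\mathbf K}^2\le\Omega^2\Delta/Q$. By Eq. 5 and $R^*\ge1/T$, the inefficiency is at most
$$1+\frac{\kappa}{(2j+1)^2}+\frac{T\Omega^2\Delta}{Q}.$$
For $j\ge1$ we have $T\Omega^2\le T^{O(j)}$. Choose the constant in Alg. 1 so that this is at most $Q^{1/2}$. Then choose $C$ so that $Q\ge(T\Delta)^C$ implies $j\ge1$ and $\Delta\le Q^{1/4}$.

The second term is now $O(\Gamma\log^3T/\log^2Q)$. The third is at most $Q^{-1/4}$, which is also of this order. Each walker reads at most one label and takes $O(j\beta T)=O(T^2\log Q)$ steps in expectation. ∎

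### A.3 Embedding a matrix in a graph

**Lemma A.2 (Two frequencies).** Let $\theta=1/(6\log T)$. There are $p,q>0$ with $p\le1/12$ and $p+(1+2\theta)q\le1/2$ such that $M=2q/p$ lies in $[6,12T\log T]$ and
$$\delta:=\frac{2M\,h(q)}{\theta^2\,h(p)}\le\frac{16}{\theta^3\,\Gamma}.$$

*Proof.* For $p'\le p''\le1/(2T)$ we have $\bar\alpha(p')\le p'\le2\bar\alpha(p'')$. Restricting Eq. 2 to $[1/(2T),1/2]$ thus loses at most a factor of $2$. Choose $p_0\le q_0$ in this interval with $\bar\alpha(p_0)\ge\Gamma\bar\alpha(q_0)/2$. Set $p=\theta p_0$ and $q=(1-3\theta)q_0$. The stated ranges of $p$, $q$ and $M$ follow directly.

Monotonicity of $h$ gives $\bar\alpha(p)\ge\theta\bar\alpha(p_0)$. Since $q_0\le1/2$,
$$\ln\frac{1-q}{1-q_0}\le\frac{3\theta q_0}{1-q_0}\le6\theta\ln\frac1{1-q_0}.$$
So $1-q\le(1-q_0)^{1-6\theta}$. By Jensen's inequality,
$$h(q)\le h(q_0)^{1-6\theta}\le T^{6\theta}h(q_0)=2h(q_0).$$
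Therefore $Mh(q)/h(p)=2\bar\alpha(q)/\bar\alpha(p)\le8/(\theta\Gamma)$. ∎

Let $\mathbf B$ be an $n\times n$ matrix with absolute row and column sums at most $1$, so that $\|\mathbf B\|\le1$. Take $n$ *heavy* indices for its columns and $n$ *light* indices for its rows. Define
$$\mathbf U=\frac{\theta}{\sqrt M}\mathbf B,\qquad\mathbf F=(-\mathbf U,\ \mathbf I),\qquad\mathbf H=p\mathbf I+q\mathbf F^\top\mathbf F .$$
The vectors $(\boldsymbol x,\mathbf U\boldsymbol x)$ are eigenvectors of $\mathbf H$ with eigenvalue $p$. All the other eigenvalues lie in $[q,1/2]$. We realise $\mathbf H$ inside a graph using the double cover of Gremban (1996) and one extra node.

**Lemma A.3 (Embedding).** Fix a heavy index $v$. There is a weighted graph with two nodes $i^+,i^-$ for each index $i$, one further node $z$, and degree ratio $2M$, with the following properties.

1. The isometry $\mathbf J$ defined by $(\mathbf J\boldsymbol\xi)_{i^\pm}=\pm\xi_i/\sqrt2$ and $(\mathbf J\boldsymbol\xi)_z=0$ satisfies $\mathbf\Lambda\mathbf J=\mathbf J\mathbf H$.
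2. The vector $\boldsymbol g=\boldsymbol e_{v^+}+\boldsymbol e_{v^-}-\sqrt2\,\boldsymbol e_z$ is an eigenvector of $\mathbf\Lambda$ with eigenvalue at most $p$.

If $\mathbf B$ has at most $s$ non-zeros per row and column, then each node has $O(s^2)$ neighbours.

*Proof.* Give heavy indices mass $m_i=M$ and light indices mass $m_i=1$. Using $q/M=p/2$, we have
$$\mathcal L:=\mathrm{diag}(m)^{-1/2}\,\mathbf H\,\mathrm{diag}(m)^{1/2}=p\mathbf I+\begin{pmatrix}\frac p2\theta^2\mathbf B^\top\mathbf B&-\frac p2\theta\mathbf B^\top\\-q\theta\mathbf B&q\mathbf I\end{pmatrix}.$$
Let $\rho_i=\sum_{l\ne i}|\mathcal L_{il}|$. Heavy rows have $\rho_i\le p/2$, and light rows have $\rho_i\le q\theta$. In both cases,
$$2\rho_i\le\mathcal L_{ii},\qquad\mathcal L_{ii}+2\rho_i\le1/2 .$$

Put $\zeta_i=|\mathcal L_{iv}|$ for $i\ne v$, and $\zeta_v=0$. Define jump rates as follows:

- from $i^\pm$ to $l^\pm$ at rate $|\mathcal L_{il}|$ if $l\ne i$ and $\mathcal L_{il}<0$;
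- from $i^\pm$ to $l^\mp$ at rate $\mathcal L_{il}$ if $l\ne i$ and $\mathcal L_{il}>0$;
- from $i^\pm$ to $z$ at rate $\zeta_i$, and from $z$ to $i^\pm$ at rate $|\mathcal L_{vi}|/2$, for $i\ne v$;
- from $i^\pm$ to $i^\mp$ at rate $(\mathcal L_{ii}-\rho_i-\zeta_i)/2\ge0$.

These rates are reversible when $i^\pm$ has mass $m_i$ and $z$ has mass $2M$. Every total exit rate is at most $1/4$. Give each edge the weight $4\times\text{mass}\times\text{rate}$, and add self-loops so that each degree equals the mass. Then $\mathbf D^{-1/2}\mathbf\Lambda\mathbf D^{1/2}$ acts by
$$f\mapsto\Big(a\mapsto\sum_b\mathrm{rate}(a,b)\,\big(f(a)-f(b)\big)\Big).$$

Take $f(i^\pm)=\pm x_i$ and $f(z)=0$. The image is $\pm(\mathcal L\boldsymbol x)_i$ at $i^\pm$ and $0$ at $z$. This proves the first property.

Next take $f(v^\pm)=1$, $f(z)=-1$ and $f=0$ elsewhere. At every other node the contributions of $v^\pm$ and $z$ cancel, so the image is $\rho_vf$. Since $\mathbf D^{1/2}f=\sqrt M\boldsymbol g$ and $\rho_v\le p$, the second property follows. ∎

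### A.4 Proof of Theorem 2.2 (Lower bound for every kernel)

Suppose a predictor adaptively reads a set $S'$ of labels. Given its transcript, $\boldsymbol y$ has the Gaussian law conditioned on $\boldsymbol y_{S'}$, because each choice depends only on values already read. Its risk at a target $u$ is therefore at least $\min_{|S'|\le Q}\mathrm{Var}(y_u\mid\boldsymbol y_{S'})$.

If $\boldsymbol f$ vanishes on $S'$, then $f_u=\langle\boldsymbol e_u-\boldsymbol w,\boldsymbol f\rangle$ for every $\boldsymbol w$ supported on $S'$. Cauchy–Schwarz gives
$$\mathrm{Var}(y_u\mid\boldsymbol y_{S'})\ge\frac{f_u^2}{\boldsymbol f^\top\mathbf K^{-1}\boldsymbol f}.\tag{6}$$

Let $j=\lceil\log_4(2Q)\rceil$, so that $2\le j+1\le3\log Q$. Consider the complete 4-ary tree of depth $j$ with root $v$. Define
$$(\mathbf V\boldsymbol x)_u=\tfrac12\sum_{u'\text{ child of }u}x_{u'},\qquad\mathbf B=\tfrac13(\mathbf I-\mathbf V).$$
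The absolute row and column sums of $\mathbf B$ are at most $1$.

**Lemma A.4.** We have $\|\mathbf B^{-1}\|\le3(j+1)$ and $\|\mathbf B^{-\top}\boldsymbol e_v\|^2=9(j+1)$. For any $Q$ rows of $\mathbf B$, there is $\boldsymbol x$ with $x_v=1$ and $\|\boldsymbol x\|^2\le2(j+1)$ such that $\mathbf B\boldsymbol x$ vanishes on those rows.

*Proof.* We have $\|\mathbf V\|\le1$ and $\mathbf V^{j+1}=\mathbf 0$, so $\mathbf B^{-1}=3\sum_{l\le j}\mathbf V^l$. Row $v$ of $\mathbf B^{-1}$ equals $3\cdot2^{-l}$ on each of the $4^l$ nodes at depth $l$. This gives the first two claims.

The set $G$ of leaves that are not among the given rows has $|G|\ge4^j/2$. Set $x_u=2^j/|G|$ on $G$ and $x_u=0$ on the other leaves. Extend upwards by $x_u=(\mathbf V\boldsymbol x)_u$. Then $x_v=1$, and $\mathbf B\boldsymbol x$ is supported on $G$. The leaves contribute $4^j/|G|\le2$ to $\|\boldsymbol x\|^2$. Since $\|\mathbf V\|\le1$, each higher level contributes no more. ∎

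Apply Lemma A.3 to this $\mathbf B$. The tree has fewer than $32Q/3$ nodes, so the graph has at most $44Q$. Let the target be $v^+$, and let $S$ consist of $v^-$ and all light nodes.

**The Bayes risk is small.** The vector $\boldsymbol\xi=\mathbf J^\top\boldsymbol y$ has covariance $h(\mathbf H)$, and its light part is observed. Put $\mathbf E=\mathbf F\mathbf F^\top=\mathbf I+\mathbf U\mathbf U^\top$. Then
$$\mathrm{Cov}(\mathbf F\boldsymbol\xi)=\mathbf E\,h(p\mathbf I+q\mathbf E)\preceq2h(q)\mathbf I .$$
The predictor $y_{v^-}+\sqrt2\,(\mathbf U^{-1}\boldsymbol\xi_{\rm light})_v$ has error $\sqrt2\,(\mathbf U^{-1}\mathbf F\boldsymbol\xi)_v$. Hence
$$R^*\le\frac{4Mh(q)}{\theta^2}\|\mathbf B^{-\top}\boldsymbol e_v\|^2=18\,\delta\,h(p)\,(j+1).$$

**Any $Q$ labels leave a large variance.** The light nodes in $S'$ correspond to at most $Q$ rows. Take $\boldsymbol x$ from Lemma A.4 and put
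$$\boldsymbol f=\sqrt2\,\mathbf J(\boldsymbol x,\mathbf U\boldsymbol x)+\boldsymbol g .$$
This vector vanishes on $S'$ and at $v^-$, and it equals $2$ at $v^+$. It is a sum of two orthogonal eigenvectors of $\mathbf\Lambda$ with eigenvalues at most $p$. So
$$\boldsymbol f^\top\mathbf K^{-1}\boldsymbol f\le\frac{4\|\boldsymbol x\|^2+4}{h(p)}\le\frac{10(j+1)}{h(p)}.$$
By Eq. 6, the risk is at least $2h(p)/(5(j+1))$. The inefficiency is therefore at least $1/(45\,\delta\,(j+1)^2)$. Lemma A.2 completes the proof. ∎

### A.5 Proof of Proposition 2.3 (Unweighted graphs)

Use the tree of App. A.4, now calling its root $o$. Replace each tree node $u$ by a clique $V_u$ on $n$ nodes. Add a connector adjacent to all of $V_u$, and to half of $V_{u'}$ for each child $u'$. Clique nodes have degree $n$ or $n+1$, and connectors have degree $3n$ or $n$. Let $S$ be the set of connectors, and take the target $v$ in $V_o$.

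All $O(\cdot)$ terms below are in Euclidean or operator norm, with absolute constants.

**The slow space.** The block of $\mathbf L$ on each clique is $\mathbf I-\boldsymbol 1\boldsymbol 1^\top/n+O(1/n)$. The block on the connectors is $\mathbf I$. The block $-\mathbf P$ from cliques to connectors has absolute row sums $O(1)$ and column sums $O(1/n)$, so $\|\mathbf P\|=O(n^{-1/2})$.

By the min–max principle and Weyl's inequality, $\mathbf\Lambda$ has one eigenvalue in $[0,C_0/n]$ for each clique. For large $n$, all its other eigenvalues are at least $1/5$. Call the span of the eigenvectors of the first kind the *slow space*.

Write a slow vector as $\boldsymbol f=\boldsymbol f_0+\boldsymbol f_1+\boldsymbol f_S$. Here $\boldsymbol f_0$ equals $\xi_u/\sqrt n$ on $V_u$, $\boldsymbol f_1$ has mean zero on each clique, and $\boldsymbol f_S$ is supported on the connectors. We have $\|\mathbf L\boldsymbol f\|=O(1/n)\|\boldsymbol f\|$.

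The connector rows of this estimate give $\|\boldsymbol f_S\|=O(n^{-1/2})\|\boldsymbol f\|$. The clique rows then give $\|\boldsymbol f_1\|=O(1/n)\|\boldsymbol f\|$. Thus $\|\boldsymbol f\|\le2\|\boldsymbol\xi\|$, and by a dimension count $\boldsymbol f\mapsto\boldsymbol\xi$ is a bijection. Using the connector rows again, $\boldsymbol f_S=\mathbf P\boldsymbol f_0+O(1/n)\|\boldsymbol\xi\|$.

Consequently, there are a matrix $\mathbf B'$ and a vector $\boldsymbol\ell$ such that every slow vector satisfies
$$\sqrt n\,\boldsymbol f_S=\mathbf B'\boldsymbol\xi,\qquad\sqrt n\,f_v=\boldsymbol\ell^\top\boldsymbol\xi,\qquad\|\mathbf B'-\mathbf B_1\|+\|\boldsymbol\ell-\boldsymbol e_o\|=O(n^{-1/2}).$$
Here $\mathbf B_1$ is $\mathbf I+\mathbf V$ with its non-leaf rows divided by $\sqrt3$.

The matrix $\mathbf B_1$ is obtained from $\mathbf B$ by flipping signs on alternate levels and scaling rows by $\sqrt3$ or $3$. Lemma A.4 therefore holds for $\mathbf B_1$, with its equality replaced by $\le$. Since $j+1\le3c\sqrt n$ with $c$ small, a Neumann series gives
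$$\|\mathbf B'^{-1}\|=O(j+1),\qquad\|\mathbf B'^{-\top}\boldsymbol\ell\|^2=O(j+1).$$

**The two risks.** Let $\boldsymbol w=\mathbf B'^{-\top}\boldsymbol\ell$, viewed as a vector on $S$. Then $\boldsymbol e_v-\boldsymbol w$ is orthogonal to the slow space. Hence
$$R^*\le h(1/5)(1+\|\boldsymbol w\|^2)=O(j+1)\,h(1/5).$$

Given $Q$ connectors, take $\boldsymbol x$ from Lemma A.4 for $\mathbf B_1$. Let $\boldsymbol f$ be the slow vector with
$$\boldsymbol\xi=\mathbf B'^{-1}\mathbf B_1\boldsymbol x=\boldsymbol x+\mathbf B'^{-1}(\mathbf B_1-\mathbf B')\boldsymbol x .$$
It vanishes on those connectors and has $\|\boldsymbol f\|^2=O(j+1)$. Also $\sqrt n\,f_v=1+O((j+1)/\sqrt n)\ge1/2$. By Eq. 6, the risk is at least $c\,h(C_0/n)/(n(j+1))$. Dividing by the bound on $R^*$ proves the claim. ∎

### A.6 Proof of Theorem 2.4 (Fast regression)

We use the following result (Spielman and Teng, 2014; Kyng and Sachdeva, 2016). Let $\mathbf M$ be symmetric, positive definite and diagonally dominant, with non-positive off-diagonal entries and $m$ non-zeros. With high probability, one can construct a symmetric linear operator lying between $(1-\eta)\mathbf M^{-1}$ and $(1+\eta)\mathbf M^{-1}$. Constructing and applying it take time $m\,\mathrm{polylog}(m)\log(1/\eta)$. The guarantee is unchanged by diagonal scaling.

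**Applying the kernel.** This step adapts the use of resolvents by Orecchia et al. (2012) from the exponential to general coefficients. Fix a tolerance $\eta$ and put $\ell=\lceil\ln(1/\eta)\rceil$. Discard the terms with $k>T/\eta$, whose total weight is at most $\eta$. Apply the first $O(\ell)$ terms directly, and split the rest into dyadic blocks $k\in[n,2n)$ with $n\ge2\ell$.

Let $g(\lambda)$ be the part of $h(\lambda)$ from one block. Put $s=\ell/n$ and $u=\lambda/(\lambda+s)$. As a function of $u$, $g$ is analytic on the unit disc. On $|u|\le3/4$ it is bounded by $e^{6\ell}$, because there $|\lambda|\le3s$. Its Taylor polynomial $g_1$ of a suitable degree $O(\ell)$ is thus within $\eta$ of $g$ on $[0,2/3]$, and satisfies $|g_1|\le e^{O(\ell)}$ on $[0,1]$. Moreover, $0\le g\le e^{-\ell}\le\eta$ at every eigenvalue with $u\ge1/2$.

Let $\chi(u)=\Pr[\mathrm{Bin}(n',u)\le7n'/12]$. By Hoeffding's inequality, this polynomial is within $e^{-n'/72}$ of $1$ on $[0,1/2]$ and of $0$ on $[2/3,1]$. For a suitable $n'=O(\ell)$, it follows that $|\chi g_1-g|\le3\eta$ on the spectrum.

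The polynomial $\chi g_1$ has degree $O(\ell)$ and coefficients of size $e^{O(\ell)}$. We evaluate it at $\mathbf I-\mathbf R_s$, replacing $\mathbf R_s$ by the solver's operator at precision $e^{-O(\ell)}$. Summing over blocks, with $\eta$ polynomially small in $\varepsilon/T$, gives a symmetric operator $\mathbf K'$ with $\|\mathbf K'-\mathbf K\|\le c\,\varepsilon/T^2$. It can be applied in time $\widetilde O(|\mathcal E|)$.

**Applying the preconditioner.** Take a base copy of the node set and one further copy for each $s\in\mathcal S$. Let $\mathbf M$ be the matrix of the quadratic form
$$\|\boldsymbol x\|^2+\sum_{s\in\mathcal S}\psi(s)\Big(\|\boldsymbol x-\boldsymbol x_s\|^2+s^{-1}\boldsymbol x_s^\top\mathbf\Lambda\boldsymbol x_s\Big).$$
After scaling each copy by $\mathbf D^{1/2}$, it meets the conditions of the solver. Both $\|\mathbf M\|$ and $\|\mathbf M^{-1}\|$ are at most polynomial in $T$.

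Minimising over the $\boldsymbol x_s$ leaves $\boldsymbol x^\top\varphi(\mathbf\Lambda)\boldsymbol x$. So $\mathbf Z/3$ is the Schur complement of $\mathbf M$ onto the base copy of $S$. Invert the eliminated block with the solver at precision $1/\mathrm{poly}(T)$. Since $\mathbf Z\succeq3\mathbf I$, this gives a symmetric $\mathbf Z'$ with $\mathbf Z/2\preceq\mathbf Z'\preceq2\mathbf Z$. It can be applied in time $\widetilde O(|\mathcal E|)$.

**Iteration.** By Lemma A.1, $\mathbf Z'\mathbf K'_{SS}$ has real positive eigenvalues whose ratio is $O(\kappa)$. Preconditioned Chebyshev iteration therefore solves $\mathbf K'_{SS}\boldsymbol x=\boldsymbol y_S$ to error $c\,\varepsilon\|\boldsymbol y_S\|$ in $O(\sqrt\kappa\log(T/\varepsilon))$ steps. We return $\mathbf K'_{\cdot S}\boldsymbol x$. Because $\|\mathbf K_{SS}^{-1}\|\le T$, replacing $\mathbf K$ by $\mathbf K'$ adds an error of $O(T^2)\|\mathbf K'-\mathbf K\|\,\|\boldsymbol y_S\|$. ∎

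### A.7 Proof of Theorem 2.5 (Regression solves general linear systems)

Apply Lemma A.3 to $\mathbf B$, and let $S$ be the set of light nodes. Use the labels $\pm b_i/\sqrt2$ at $i^\pm$, which have norm $\|\boldsymbol b\|$. The range of $\mathbf J$ is invariant under $\mathbf K$ and under restriction to $S$. The posterior mean is therefore $\mathbf J$ applied to the posterior mean for the kernel $h(\mathbf H)$, with light values $\boldsymbol b$.

Let $\mathbf E=\mathbf I+\mathbf U\mathbf U^\top$ and $\boldsymbol\gamma=h(p\mathbf I+q\mathbf E)/h(p)$. Then $\mathbf 0\prec\boldsymbol\gamma\preceq(h(q)/h(p))\mathbf I$. Checking separately on $\ker\mathbf F$ and on the range of $\mathbf F^\top$ shows that
$$h(\mathbf H)=h(p)\big(\mathbf I-\mathbf F^\top(\mathbf I-\boldsymbol\gamma)\mathbf E^{-1}\mathbf F\big).$$
The light block of this matrix is $h(p)(\mathbf U\mathbf U^\top+\boldsymbol\gamma)\mathbf E^{-1}$. Its heavy–light block is $h(p)\mathbf U^\top(\mathbf I-\boldsymbol\gamma)\mathbf E^{-1}$. So the heavy part of the posterior mean is
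$$\boldsymbol\mu=\mathbf U^\top(\mathbf I-\boldsymbol\gamma)(\mathbf U\mathbf U^\top+\boldsymbol\gamma)^{-1}\boldsymbol b .$$

It follows that $\boldsymbol b-\mathbf U\boldsymbol\mu=\mathbf\Xi\boldsymbol b$, where $\mathbf\Xi=\boldsymbol\gamma\mathbf E(\mathbf U\mathbf U^\top+\boldsymbol\gamma)^{-1}$. All these factors are functions of $\mathbf U\mathbf U^\top$, so
$$\mathbf 0\preceq\mathbf\Xi\preceq\frac{2h(q)}{h(p)}(\mathbf U\mathbf U^\top)^{-1}=\delta\,(\mathbf B\mathbf B^\top)^{-1}.$$
By Lemma A.2 and the assumption on $\|\mathbf B^{-1}\|$, we have $\|\mathbf\Xi\|\le1/4$.

A regression to accuracy $1/4$ supplies $\widehat{\boldsymbol\mu}$ within $\|\boldsymbol b\|/4$ of $\boldsymbol\mu$. Put $\boldsymbol x=\theta\widehat{\boldsymbol\mu}/\sqrt M$. Then $\mathbf B\boldsymbol x=\mathbf U\widehat{\boldsymbol\mu}$, and $\|\boldsymbol b-\mathbf B\boldsymbol x\|\le\|\boldsymbol b\|/2$. Repeating on the residual proves the theorem. ∎

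### A.8 The entries of Table 1

Scaling the kernel does not change $\Gamma$. If $(\alpha_k)$ is non-increasing, then $\bar\alpha(p)$ is non-decreasing, because a larger halting probability gives stochastically shorter walks. Noise adds the increasing function $\eta p$.

For the regularised Laplacian, put $u=4\sigma^2p\le2\sigma^2$. Then $\bar\alpha$ is proportional to $u(1+u)^{-d}+\eta u$, which is increasing when $d\le1$. For $d>1$, the first term is at most $1$ and is $\Theta_d(u)$ on $(0,1]$. The minimum of the sum over $[1,2\sigma^2]$ is $\Theta_d(u_*^{1-d})$, and this order is attained at $u_*=\min\{2\sigma^2,\eta^{-1/d}\}$. The increasing second term contributes at most $1$ to any ratio in Eq. 2. Hence $\Gamma=\Theta_d(u_*^{d-1})$.

For the diffusion kernel, put $u=2\sigma^2p\le\sigma^2$. Then $\bar\alpha$ is proportional to $ue^{-u}+\eta u$. Its minimum over $[1,\sigma^2]$ is $\Theta(\eta\ln(1/\eta))$, and this order is attained at $u=\ln(1/\eta)$. The same argument gives the last row.
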